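\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\Expect}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A short proof of the volatility phase transition\\ in a model of staking and on-chain lending}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Proof of Stake (PoS) network loses collateral whenever token holders prefer lending to staking.
Chitra modeled this choice with mean-variance agents and stated a phase transition with two critical lending rates $r_-$ and $r_+$.
We give a short proof of this transition in the setting of the original calculation, where portfolio weights are unconstrained and exponential risk preferences are drawn independently of the past.
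The squared increment of the lent supply has negative drift between the critical rates, zero drift at them, and positive drift elsewhere.
The proof consists of one orthogonal projection: the critical rates are the points where a line crosses a sphere.
It needs neither of the original side conditions and, with adjusted thresholds, applies to all square-integrable risk preferences, including static ones.
The original claim is printed for the squared lent supply, although its proof concerns the squared increment.
We show that this correction is necessary, and that the squared supply has a single critical rate.
\end{abstract}

\section{Introduction}
A PoS protocol is secured by the tokens that its participants lock up.
If the same tokens can earn interest in a lending contract, such as Compound \cite{compound}, then the protocol has to compete for its own collateral.
Chitra \cite{chitra} studied this competition using agents who divide their wealth between staking and lending by Markowitz optimization \cite{markowitz}.
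Related work adds staking derivatives to the agents' portfolios \cite{chitraevans}, finds phase transitions in the stability of validators' shares \cite{tang}, and computes staking equilibria in the presence of an outside return \cite{perepelitsa}.

The main formal result of \cite{chitra} is its Claim 5, which separates a supermartingale regime from a submartingale regime by two explicit lending rates $r_\pm$.
The only proof that we know of is the original one.
It obtains a second moment by summing over pairs of agents, expands a drift as a polynomial in the lending rate, solves for the roots, derives a chain of inequalities for the roots to be real, and evaluates the polynomial at a test point to find its sign.

In this paper, we replace these steps with Pythagoras' theorem.
Let $\ell_t$ be the lent supply and $\gamma_t$ the lending rate.
Agents lend in proportion to the rate, so $\ell_{t+1} = \gamma_t X_t$ for a random variable $X_t$.
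As the rate varies, $\ell_{t+1}$ moves along a line in the space of square-integrable random variables.
The next rebalance is smaller in mean square than the last one exactly when $\ell_{t+1}$ lies in the ball of radius $|\ell_t - \ell_{t-1}|$ around the constant $\ell_t$.
A line meets a ball in a segment, if at all, and this is the whole phase transition.
The ends of the segment are $r_\pm$, and its midpoint is the projection of $\ell_t$ onto the line.

The model, the formula for $r_\pm$, and the idea of viewing the drift as a function of $\gamma_t$ are due to \cite{chitra}.
The projection is textbook least squares \cite[Ch.~6]{williams}, and it yields the polynomial of \cite{chitra} in a form whose sign can be read off.
We use no lemma of that paper.

\subsection*{Which Process Has the Transition?}
Claim 5 of \cite{chitra} names the process $\ell_t^2$.
Its proof, however, works throughout with the \emph{lending volatility} $\Delta_t^2 = (\ell_{t+1}-\ell_t)^2$, and the rates $r_\pm$ are the zeros of the drift of that process.
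We prove the result for $\Delta_t^2$, with the same $r_\pm$ and without the two side conditions of \cite{chitra} (Claim \ref{cl:main}).
We do not prove it for $\ell_t^2$, because that version is false if the side conditions are read at the current state and vacuous if they are required almost surely (Claim \ref{cl:level}).

We list our assumptions in \S\ref{sec:ass}, recall the model in \S\ref{sec:model}, and state the results in \S\ref{sec:formal}.
Appendix \ref{app:notation} collects the notation, and Appendix \ref{app:main} contains the complete proof of the phase transition.

\section{Protocol Assumptions}\label{sec:ass}
We keep only those features of the two-state model of \cite{chitra} that enter the phase transition.

\begin{assumption}[Time and Money Supply]\label{as:supply}
Time is discrete and $\F_t$ is the history up to time $t$.
There are $n$ agents, whose wealths $W_i(t) \geq 0$ are $\F_t$-measurable and sum to a deterministic money supply $S_t > 0$.
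The lending rate $\gamma_t \geq 0$ is $\F_t$-measurable and bounded, and the initial lent supply $\ell_0$ is a constant.
\end{assumption}
Block rewards, slashing, and the interest rate curve may take any form consistent with this.

\begin{assumption}[Unconstrained Portfolios]\label{as:update}
At time $t+1$, agent $i$ lends $\gamma_t b_i(t) W_i(t)$ tokens.
The risk preference $b_i(t) > 0$ is square-integrable and $\F_{t+1}$-measurable.
\end{assumption}
This is the Markowitz rule for a diagonal covariance matrix whose lending entry is $1/b_i(t)$.
As in the formal analysis of \cite{chitra}, the portfolio weights are not forced to lie in $[0,1]$.

\begin{assumption}[Fresh Risk Preferences]\label{as:fresh}
Conditional on $\F_t$, the variables $b_1(t), \ldots, b_n(t)$ are independent and exponential with mean $1/\tau$.
\end{assumption}
The conditional moments in \cite{chitra}, and therefore its formula for $r_\pm$, are computed in this way.
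The description of the model in that paper instead draws the preferences once, at time $0$.
Claim \ref{cl:general} covers that reading as well.

\section{Model}\label{sec:model}
\subsection{Lending Model}
The lent supply is $\ell_t$ and the staked supply is $S_t - \ell_t$.
In \cite{chitra}, borrowing demand is $kS_t$ for a constant $k>0$, and $\gamma_t$ is a fixed positive multiple of $U_t(\beta_0 + \beta_1 U_t)$, where $U_t = kS_t/(\ell_t + kS_t)$ is the utilization and $\beta_0, \beta_1 \in (0,1)$.
We will not need this formula.

\subsection{State Transition}
Summing the loans in Assumption \ref{as:update} gives
\begin{equation}\label{eq:update}
\ell_{t+1} = \gamma_t X_t, \qquad X_t = \sum_{i=1}^n b_i(t) W_i(t).
\end{equation}
Since $0 < X_t \leq S_t \sum_i b_i(t)$, every $X_t$ and $\ell_t$ is square-integrable. We set
\[
\Delta_t = \ell_{t+1} - \ell_t, \qquad \eta_t = 1 + \frac{1}{S_t^2}\sum_{i=1}^n W_i(t)^2,
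\]
so that $\eta_t - 1$ measures the concentration of wealth.
The \emph{drift} of the lending volatility at time $t$ is $\Expect[\Delta_t^2 \mid \F_t] - \Delta_{t-1}^2$.

The formula for $r_\pm$ divides by $\ell_t$, so statements about time $t \geq 1$ are made on the event $\{\ell_t > 0\}$.
This event is certain for the rate curve above, which is strictly positive.

\section{Formal Properties}\label{sec:formal}
The phase transition follows from a single identity.

\begin{claim}[Phase transition]\label{cl:main}
Suppose that Assumptions \ref{as:supply}--\ref{as:fresh} hold, and define
\[
c_t = \frac{\ell_t \tau}{S_t \eta_t}, \qquad
q_t = 1 + \frac{\eta_t \ell_{t-1}(\ell_{t-1} - 2\ell_t)}{\ell_t^2}, \qquad
r_\pm = c_t\left(1 \pm \sqrt{q_t}\right) \quad \text{if } q_t \geq 0.
\]
Then
\begin{equation}\label{eq:main}
\Expect[\Delta_t^2 \mid \F_t] - \Delta_{t-1}^2 = \frac{\ell_t^2}{\eta_t}\left[\left(\frac{\gamma_t}{c_t} - 1\right)^2 - q_t\right].
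\end{equation}
Consequently, the lending volatility is
\begin{itemize}
\item a supermartingale, with strictly negative drift, while $\gamma_t \in (r_-, r_+)$;
\item a martingale while $\gamma_t \in \{r_-, r_+\}$;
\item a submartingale, with strictly positive drift, while $\gamma_t \notin [r_-, r_+]$ or $q_t < 0$.
\end{itemize}
\end{claim}

Here ``while'' means that the process $(\Delta_{t-1}^2)$, started at any fixed time and stopped when the condition first fails, has the stated property with respect to $(\F_t)$.
If the condition holds at all times, then no stopping takes place.
Klages-Mundt and Minca \cite{kmm} use stopped processes in the same way to describe the regimes of a stablecoin.

The geometry also says when the stable window $(r_-, r_+)$ exists.
The squared distance from the constant $\ell_t$ to the line through $X_t$ is $(1 - 1/\eta_t)\ell_t^2$, and this is the part of the volatility that no choice of rate can remove.
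The window is nonempty exactly when $\Delta_{t-1}^2$ exceeds it.

\paragraph{Other Risk Preferences} The exponential law only serves to evaluate the mean and variance of $X_t$, so we can dispense with it.

\begin{claim}\label{cl:general}
Under Assumptions \ref{as:supply} and \ref{as:update} alone, Claim \ref{cl:main} remains true if $S_t/\tau$ is replaced by $a_t = \Expect[X_t \mid \F_t]$ and $\eta_t$ by $\Expect[X_t^2 \mid \F_t]/a_t^2$.
In particular, if the preferences are static and $\F_0$-measurable, then $r_\pm = (\ell_t \pm |\Delta_{t-1}|)/X_t$.
\end{claim}

\subsection{The Squared Lent Supply}
The printed form of \cite[Claim 5]{chitra} asserts the three regimes for $\ell_t^2$, under the side conditions
\begin{equation}\label{eq:side}
\Delta_t < \frac{\ell_t^2}{2\ell_{t-1}\eta_t}, \qquad \Expect[\Delta_t] > 0.
\end{equation}
The next claim determines how $\ell_t^2$ actually behaves. It is not needed for Claim \ref{cl:main}.

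\begin{claim}\label{cl:level}
Suppose that Assumptions \ref{as:supply}--\ref{as:fresh} hold and that $\ell_{t-1} > 0$.
\begin{enumerate}
\item[(a)] The drift $\Expect[\ell_{t+1}^2 \mid \F_t] - \ell_t^2$ has the sign of $\gamma_t - c_t\sqrt{\eta_t}$. In particular, it is negative whenever $\gamma_t < r_-$.
\item[(b)] There are states in which $\gamma_t \in (r_-, r_+)$, both $\Delta_{t-1}$ and $\Expect[\Delta_t \mid \F_t]$ are positive and below the bound in \eqref{eq:side}, and the drift of $\ell_t^2$ is positive.
\item[(c)] If the first inequality in \eqref{eq:side} holds almost surely, then the second fails.
\end{enumerate}
\end{claim}

Thus $\ell_t^2$ has one critical rate, and the two rates $r_\pm$ belong to $\Delta_t^2$.

\subsection{Staked and Lent Majorities}
The transition is described informally in \cite{chitra} as one between a mostly staked and a mostly lent supply.
When wealth is dispersed, a one-step version of this description follows from the same two moments, although its threshold is different from $r_\pm$.

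\begin{claim}\label{cl:majority}
Suppose that Assumptions \ref{as:supply}--\ref{as:fresh} hold, and let $\gamma_t^* = \tau S_{t+1}/(2S_t)$.
If $\gamma_t < \gamma_t^*$, then $\ell_{t+1} < S_{t+1}/2$, and if $\gamma_t > \gamma_t^*$, then $\ell_{t+1} > S_{t+1}/2$, in each case except with conditional probability at most
\[
\frac{(\eta_t - 1)\,\gamma_t^2}{(\gamma_t - \gamma_t^*)^2}.
\]
\end{claim}

For $n$ agents of equal wealth, the factor $\eta_t - 1$ is $1/n$.

\section{Conclusions and Future Work}
The phase transition in lending volatility has a single cause, which is that the lent supply responds linearly to the lending rate.
The distribution of risk preferences only determines where the stable window lies and whether it is empty.
Our results concern one-step drifts and probabilities, together with the associated stopped processes.
They do not establish convergence to a long-run equilibrium, which \cite{chitra} discusses heuristically and by simulation.
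That question and the extension to constrained portfolios, where the response is no longer linear, are natural next steps.

\begin{thebibliography}{9}
\bibitem{chitra} \textsc{Chitra, T.} Competitive equilibria between staking and on-chain lending. arXiv:2001.00919 (2020).
\bibitem{chitraevans} \textsc{Chitra, T., and Evans, A.} Why stake when you can borrow? arXiv:2006.11156 (2020).
\bibitem{kmm} \textsc{Klages-Mundt, A., and Minca, A.} While stability lasts: A stochastic model of non-custodial stablecoins. arXiv:2004.01304 (2020).
\bibitem{compound} \textsc{Leshner, R., and Hayes, G.} Compound: The money market protocol. White paper (2019).
\bibitem{markowitz} \textsc{Markowitz, H.} Portfolio selection. \emph{The Journal of Finance 7}, 1 (1952), 77--91.
\bibitem{perepelitsa} \textsc{Perepelitsa, M.} The financialization of Proof-of-Stake: Asymptotic centralization under exogenous risk premiums. arXiv:2604.26076 (2026).
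\bibitem{tang} \textsc{Tang, W.} Stability of shares in the Proof of Stake protocol: Concentration and phase transitions. arXiv:2206.02227 (2022).
\bibitem{williams} \textsc{Williams, D.} \emph{Probability with Martingales}. Cambridge University Press, 1991.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Notation}\label{app:notation}
\begin{itemize}
\item In the proofs, we fix $t$, condition on $\F_t$, and omit the index $t$. Thus $\ell, \ell_{t-1}, \gamma, S, W_i, \eta, c, q$ are constants, while $X$ is random.
\item $\Vert Y \Vert^2 = \Expect[Y^2]$ is the squared norm for the inner product $\Expect[YZ]$.
\item Our $\Delta_t$, $\tau$, and $b_i(t)$ are written $\Delta_{\text{lend}}(t)$, $\tau_{\text{lend}}$, and $\beta_i$ in \cite{chitra}.
\end{itemize}

\section{Proof of Claim 1}\label{app:main}
Each $b_i$ has mean $1/\tau$ and variance $1/\tau^2$, and variances of independent terms add, so
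\begin{equation}\label{eq:moments}
\Expect[X] = S/\tau, \qquad \Vert X \Vert^2 = \Expect[X]^2 + \Var[X] = \eta\,(S/\tau)^2.
\end{equation}
Hence $c = \ell\,\Expect[X]/\Vert X\Vert^2$.
In other words, $cX$ is the orthogonal projection of the constant $\ell$ onto the line through $X$, and $\Vert cX \Vert^2 = \ell^2/\eta$.
Applying Pythagoras' theorem twice gives
\[
\Expect[\Delta_t^2] = \Vert \gamma X - \ell \Vert^2
= \Vert (\gamma - c) X \Vert^2 + \left(\ell^2 - \Vert cX \Vert^2\right)
= \ell^2 + \frac{\ell^2}{\eta}\left[\left(\frac{\gamma}{c} - 1\right)^2 - 1\right].
\]
By the definition of $q$, we have $\Delta_{t-1}^2 = \ell^2 + \frac{\ell^2}{\eta}(q - 1)$.
Subtracting yields \eqref{eq:main}.
The three regimes are the cases in which $(\gamma/c - 1)^2$ is less than, equal to, or greater than $q$.
Finally, the drift of the stopped process equals \eqref{eq:main} before the stopping time and is zero from then on. \qed

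\section{Proof of Claim 2}
With the new definitions, $\Expect[X] = a > 0$ and $\Vert X\Vert^2 = \eta a^2$.
This is \eqref{eq:moments} with $a$ in place of $S/\tau$, and the rest of Appendix \ref{app:main} uses nothing else about $X$.
For static preferences, $X_t$ is $\F_t$-measurable.
Then $a = X$ and $\eta = 1$, which gives $c = \ell/X$ and $q = \Delta_{t-1}^2/\ell^2$. \qed

\section{Proof of Claim 3}
(a) We have $\Vert \gamma X\Vert^2 - \ell^2 = \ell^2\left(\gamma^2/(c^2\eta) - 1\right)$, and $r_- \leq c \leq c\sqrt{\eta}$.

\medskip\noindent
(b) Take twenty agents of equal wealth, so that $\eta = 21/20$, and let
\[
\tau = 1, \qquad S = 35, \qquad \ell_{t-1} = 2, \qquad \ell = 3, \qquad \gamma = 1/10.
\]
Then $c = 4/49$ and $q = 1/15$.
Since $(\gamma/c - 1)^2 = 81/1600 < 1/15$, the rate lies in $(r_-, r_+)$.
The bound in \eqref{eq:side} is $15/7$, while $\Delta_{t-1} = 1$ and $\Expect[\Delta_t] = 7/2 - 3 = 1/2$.
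However, $\Expect[\ell_{t+1}^2] \geq (7/2)^2 > 9 = \ell^2$.
All of the required inequalities are strict, so they persist at nearby states.

\medskip\noindent
(c) The bound in \eqref{eq:side} is finite and $\F_t$-measurable, whereas $X_t$ is conditionally unbounded under Assumption \ref{as:fresh}.
So $\gamma_t X_t - \ell_t$ can satisfy the bound almost surely only if $\gamma_t = 0$ almost surely.
In that case $\Delta_t = -\ell_t \leq 0$. \qed

\section{Proof of Claim 4}
By \eqref{eq:moments}, $\ell_{t+1} = \gamma X$ has mean $\gamma S/\tau$ and variance $(\eta - 1)(\gamma S/\tau)^2$.
Since $S_{t+1}/2 = \gamma^* S/\tau$, the exceptional event requires $\ell_{t+1}$ to differ from its mean by at least $|\gamma - \gamma^*|\,S/\tau$.
Chebyshev's inequality gives the stated bound. \qed

\end{document}
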